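# Sharp dominance thresholds for the step-size parameter in improving hit-and-run

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameterized improving hit-and-run draws its step-size $\lambda$ from a density proportional to $|\lambda|^{-a}$. Wang, Ghate and Zabinsky proved that on spherical programs the uniform step $a=0$ has a higher probability of improvement than $a\le-1$, and than $-1<a<0$ within one third of the feasible radius. On numerical evidence they concluded that negative parameters are never needed. We show that this conclusion fails in every dimension $n\ge2$, and we determine exactly where $a=0$ dominates. It beats a parameter $a<0$ at all interior radii if and only if $a\le a_*$, where $a_*\in(-0.6,-0.5)$ does not depend on $n$. It beats all negative parameters at once if and only if the iterate lies within a critical radius, whose relative distance from the boundary is of order $1/n$. When the cutoff used for $a>0$ tends to zero, the best real parameter changes sign at this radius. For Lipschitz problems on a ball, we also replace the known lower bounds on the probability of improvement by the exact worst case, for $1-n/2\le a\le0$ and, away from the cutoff scale, for $a=1$.

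**Keywords:** global optimization; improving hit-and-run; step-size distribution; probability of improvement

## 1. Introduction

Consider the problem

$$(P)\qquad \min_{x\in S}f(x),$$

where $S\subset\mathbb R^n$ is a convex body, $n\ge2$, and $f$ is Lipschitz continuous. The hit-and-run generator of Smith [7] proposes a uniform point on a random chord through the current iterate. Improving hit-and-run (IHR), due to Zabinsky et al. [10], moves to that point when it lowers $f$.

Non-uniform steps have been studied in several settings. Ghate and Smith [2] introduced the densities proportional to $|\lambda|^{-a}$ for Small World networks. Dietzfelbinger et al. [1] showed that the harmonic distribution is optimal up to a constant factor for blind search on the integers. Recent work on hit-and-run treats other truncated step distributions [6] and rates of mixing [4,11], with sampling as the goal.

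The closest work is that of Wang, Ghate and Zabinsky [8], who brought the parameter $a$ into IHR and proposed choosing it to maximize the probability of improvement. Take a spherical program of radius $q$ and an iterate at distance $r$ from the centre. Their Theorem 3.4 says that $a=0$ dominates every $a\le-1$, and that it dominates $a\in(-1,0)$ when $r\le q/3$. They left the remaining range unproved. Their plots suggested dominance there too, so they discarded negative parameters. We know of no later result on this comparison.

We settle the remaining range, and both restrictions in their theorem are replaced by sharp ones (Theorems 3.2 and 3.3).

- The bound $a\le-1$ becomes $a\le a_*\approx-0.54$. Every $a\in(a_*,0)$ beats the uniform step near the boundary.
- The bound $r\le q/3$ becomes $r\le\rho_nq$, where $\rho_n^2>(n+1)/(n+5)$ and $n(1-\rho_n)$ has a positive finite limit.

For a vanishing cutoff, the best parameter on the whole real line is positive when $r<\rho_nq$ and lies in $(-1/e,0)$ when $\rho_nq<r<q$ (Theorem 3.4). In this limit the uniform step is optimal at exactly one interior radius.

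The comparison in [8] is made one direction at a time. Near the boundary the comparison changes sign with the direction, so the average must be controlled. We use the classical single-crossing argument (see Karlin [3]) for the dependence on $r$, and a differential inequality for the dependence on $a$.

Section 2 recalls the algorithm. Section 3 states the results for spherical programs, extends the analysis to convex and Lipschitz problems, and gives numerical values. Section 4 concludes. The longer proofs are in the appendices.

## 2. Parameterized IHR

Fix a real parameter $a$ and a cutoff $\epsilon\in(0,1]$. The algorithm of [8] is as follows.

**Step 0.** Choose $X_0\in S$ and put $j=0$.

**Step 1.** Draw a uniform unit vector $D_j$.

**Step 2.** Draw $\lambda_j$ from $\{\lambda:X_j+\lambda D_j\in S\}$ with density proportional to $|\lambda|^{-a}$. If $a>0$, the weight $|\lambda|^{-a}$ is replaced by $1$ for $|\lambda|\le\epsilon$.

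**Step 3.** Let $X_{j+1}=X_j+\lambda_jD_j$ if this lowers $f$, and $X_{j+1}=X_j$ otherwise. Increase $j$ and return to Step 1.

The *probability of improvement* at $x$ is the probability that $f(X_{j+1})<f(x)$ given $X_j=x$. For $a\le0$ it does not involve $\epsilon$. Throughout, $b=1-a$, $\mathrm B$ is the beta function, $\mathrm B_n=\mathrm B(\frac{n-1}2,\frac12)$, and $B(x,s)$ is the ball with centre $x$ and radius $s$.

## 3. Choosing the parameter

### 3.1 Spherical programs

In a spherical program, $S=B(0,q)$ and $f$ is a strictly increasing function of $\|x\|$. Let $r=\|x\|\in(0,q)$. A line through $x$ at acute angle $\theta$ to $-x$ meets $S$ in the steps $[-l_-,l_+]$, where

$$l_\pm=\sqrt{q^2-r^2\sin^2\theta}\pm r\cos\theta .$$

Put

$$\kappa=\frac r{\sqrt{q^2-r^2}},\qquad v=\kappa\cos\theta=\sinh\eta,\qquad t=e^{-2\eta}.$$

Then $l_\pm=\sqrt{q^2-r^2}\,e^{\pm\eta}$. For $b\ge0$ define

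$$F_b(v)=\frac{(1-t)^b}{1+t^b}=\frac{(2v)^b}{2\cosh b\eta},\qquad w_{n,\kappa}(v)=\Big(1-\frac{v^2}{\kappa^2}\Big)^{(n-3)/2}\mathbf 1_{\{v<\kappa\}}.$$

Write $P_a^\epsilon(r)$ for the probability of improvement and $P_a(r)$ for its limit as $\epsilon\to0$. The two agree for $a\le0$, where the following formula is a rewriting of [8, Corollary 3.2].

**Lemma 3.1.** *For $a\le1$,*

$$P_a(r)=\frac2{\kappa\mathrm B_n}\int_0^\infty F_b(v)\,w_{n,\kappa}(v)\,dv,\tag{1}$$

*and $P_a(r)=1/2$ for $a\ge1$. For fixed $r$, the convergence $P_a^\epsilon(r)\to P_a(r)$ is uniform in $a$.*

*Proof.* See Appendix 1. ∎

The critical parameter is defined through

$$g_b=\frac{F_b-F_1}{b-1}\quad(b>1),\qquad g_1=\partial_bF_b\big|_{b=1},\qquad I(b)=\int_0^\infty g_b(v)\,dv .$$

**Theorem 3.2.** *The function $I$ has a unique zero $b_*$ in $[1,\infty)$, and $a_*=1-b_*$ lies in $(-3/5,-1/2)$. For each $n\ge2$ there is a continuous, strictly decreasing function $\rho_n(\cdot):(a_*,0]\to(0,1)$, tending to $1$ as $a\downarrow a_*$, with the following properties. Write $\rho_n=\rho_n(0)$, and consider any spherical program with $0<r<q$.*

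1. *If $a\le a_*$, then $P_a(r)<P_0(r)$.*
2. *If $a_*<a<0$, then $P_a(r)-P_0(r)$ has the sign of $r-\rho_n(a)q$.*
3. *If $r\le\rho_nq$, then $P_a(r)$ is strictly increasing in $a$ on $(-\infty,0]$.*
4. *If $r>\rho_nq$, there is $\hat a\in(-1/e,0)$ such that $P_a(r)$ increases strictly on $(-\infty,\hat a]$ and decreases strictly on $[\hat a,0]$.*

*Proof.* See Appendix 3. ∎

In particular, $a=-1/2$ beats $a=0$ near the boundary in every dimension $n\ge2$. The next theorem gives the width of the exceptional shell.

**Theorem 3.3.** *Let $a\in(a_*,0]$. The equation*

$$\int_0^\infty g_b(v)\,e^{-v^2/(2\tau^2)}\,dv=0\tag{2}$$

*has a unique positive root $\tau(a)$. The radius $\rho_n(a)$ increases strictly with $n$, and*

$$\lim_{n\to\infty}n\big(1-\rho_n(a)\big)=\frac1{2\tau(a)^2},\qquad 1-\rho_n(a)^2<\frac1{1+(n-3)\tau(a)^2}\quad(n\ge4).$$

*Moreover, $\rho_n^2>(n+1)/(n+5)$ for all $n\ge2$.*

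*Proof.* See Appendix 3. ∎

We now let positive parameters compete as well.

**Theorem 3.4.** *For a spherical program with $n\ge2$ and $0<r<q$, the function $a\mapsto P_a(r)$ attains its maximum on $\mathbb R$.*

1. *If $r<\rho_nq$, every maximizer is positive.*
2. *If $r=\rho_nq$, the only maximizer is $0$.*
3. *If $r>\rho_nq$, the only maximizer is $\hat a\in(-1/e,0)$.*

*For fixed $r\ne\rho_nq$ and all sufficiently small $\epsilon$, the difference $\sup_{a<0}P_a^\epsilon(r)-\sup_{a\ge0}P_a^\epsilon(r)$ has the sign of $r-\rho_nq$.*

*Proof.* See Appendix 4. ∎

### 3.2 Extension to convex and Lipschitz problems

Dominance in the inner region does not need rotational symmetry. The following result extends the second half of [8, Theorem 3.4] to convex programs, with $3/5$ in place of $1/3$.

**Proposition 3.5.** *Suppose that $S=-S$, $f$ is convex, $x$ is not a minimizer, and $\{y\in S:f(y)\le f(x)\}\subset\frac35S$. Then the probability of improvement at $x$ is strictly increasing in $a$ on $(-\infty,0]$.*

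*Proof.* The lines through $x$ that contain improving points have positive probability. By convexity, such a line can be oriented so that the improving steps form an interval $(0,\ell)$. Let $[-l_-,l_+]$ be the feasible steps.

The endpoints $x,x'$ of the improving segment lie in $\frac35S$. Hence $\frac43x'-\frac13x\in\frac45S+\frac15S=S$, so $l_+\ge4\ell/3$. The reciprocal of the conditional probability of improvement is $(l_+/\ell)^b+(l_-/\ell)^b$. This is convex in $b$, and its derivative at $b=1$ is at least $\frac43\log\frac43-\frac1e>0$. ∎

Now let $S=B(0,q)$ and $r=\|x\|<q$. Put $R=q+r$, and let $\bar x$ be a point of $S$ at distance $R$ from $x$. For $0<s<R$, define $W_a(s)$ as the infimum of the probability of improvement at $x$ over all $L$-Lipschitz functions with $f(x)-\min_Sf=Ls$.

Lower bounds for $W_0$ and $W_1$ are given in [8, Theorem 3.7]. They start from the observation, used earlier by Zabinsky and Smith [9], that the improving set contains the feasible part of a ball about the minimizer. We start from the same observation and find the worst position of that ball.

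Let $C_a(\theta)$ be the normalizing constant in Step 2. For $a\le0$ it equals $(l_+^b+l_-^b)/b$. For $a=1$ and $r\le q-\epsilon$ it equals $C_1=2\epsilon+\log((q^2-r^2)/\epsilon^2)$.

**Theorem 3.6.** *Suppose that $1-n/2\le a\le0$, or that $a=1$, $r\le q-\epsilon$ and $s\le R-\sqrt\epsilon$. Then $W_a(s)$ is attained by $f(y)=L\min\{\|y-\bar x\|,s\}$, and*

$$W_a(s)=\frac2{\mathrm B_n}\int_0^{\arcsin(s/R)}\Big[\int_{\lambda_-}^{\min\{\lambda_+,l_+\}}\lambda^{-a}\,d\lambda\Big]_+\frac{\sin^{n-2}\theta}{C_a(\theta)}\,d\theta,\tag{3}$$

*where $\lambda_\pm=R\cos\theta\pm\sqrt{s^2-R^2\sin^2\theta}$.*

*Proof.* See Appendix 5. ∎

**Corollary 3.7.** *Let $s\to0$ with the other data fixed. For $1-n\le a\le0$,*

$$W_a(s)\sim\frac{b}{n\,[1+((q-r)/R)^b]}\Big(\frac sR\Big)^n .$$

*For $a<1-n$ we have $W_a(s)=o(s^n)$. Thus, among $a\le0$, the coefficient of $s^n$ is largest at $a=1-n$. If $r\le q-\epsilon$ and $R>\sqrt\epsilon$, then $W_1(s)\sim(s/R)^n/(nC_1)$.*

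*Proof.* See Appendix 5. ∎

For comparison, put $l=s/(2q)$ and substitute $\theta=lu$ in the bounds of [8, Theorem 3.7]. As $s\to0$, they are asymptotic to $l^{n+1}/n$ for $a=0$ and to $l^n/(nC_1)$ for $a=1$. The exact values are larger by the asymptotic factors

$$\frac{2q}s\Big(\frac{2q}R\Big)^{n-1}\qquad\text{and}\qquad\Big(\frac{2q}R\Big)^n,$$

respectively. The earlier bounds favour $a=1$ for small $s$. The exact worst cases favour $a=0$ when $C_1>2$, because $W_0/W_1\to C_1R/(2q)$.

### 3.3 Numerical results

The following values are approximations and are not used in the proofs. Summing the series in Appendix 3 gives $a_*\approx-0.54$. In dimension three, $\kappa\approx1.99$ solves $\int_0^\kappa g_1=0$, so $\rho_3\approx0.894$. Quadrature in (2) gives $\tau(0)\approx1.58$, and hence $1-\rho_n\approx0.20/n$ for large $n$.

The plots in [8] use $n=20$ and $q=1000$. With this value of $\tau(0)$, Theorem 3.3 confines the failure of dominance there to $r>988$, which may explain why it was not seen.

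## 4. Conclusions

On spherical programs we have determined every pair $(a,r)$, with $a<0$ and $0<r<q$, for which the uniform step has the higher probability of improvement. For a vanishing cutoff, the best parameter changes sign at the single radius $\rho_nq$. For Lipschitz problems on a ball, the antipodal minimizer is the exact worst case in the ranges of Theorem 3.6. All of these results concern one iteration. We have not located the positive maximizer for $r<\rho_nq$, and we make no claim about total running time.

## Appendix 1. Proof of Lemma 3.1

On the line at angle $\theta$, the improving steps form $(0,l_+-l_-)$. For $a\le0$ their probability is $(l_+-l_-)^b/(l_+^b+l_-^b)=F_b(v)$. Since $\cos\theta$ has density $2(1-u^2)^{(n-3)/2}/\mathrm B_n$ on $(0,1)$, this gives (1) for $a\le0$.

Now take $\epsilon_k\to0$ and $a_k\ge0$ with $a_k\to a\in[0,\infty]$. Put $A_k(y)=\int_{\epsilon_k}^y\lambda^{-a_k}d\lambda$. For fixed $\theta<\pi/2$ and large $k$, the conditional probability of improvement is

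$$\frac{\epsilon_k+A_k(l_+-l_-)}{2\epsilon_k+A_k(l_+)+A_k(l_-)}.$$

If $a<1$, this tends to $F_b(v)$.

If $a\ge1$, let $m=\min\{l_-,l_+-l_-\}$. Then $A_k(m)\ge\min\{m,1\}-\epsilon_k$. For $y\in[m,2q]$, Fatou's lemma gives

$$0\le\frac{A_k(y)}{A_k(m)}-1\le\frac{2q}{\int_{\epsilon_k}^m(m/\lambda)^{a_k}d\lambda}\to0 .$$

So the conditional probability tends to $1/2=F_0$.

By bounded convergence, $P_{a_k}^{\epsilon_k}(r)$ tends to the claimed value at $a$. That value is continuous on the compact interval $[0,\infty]$, so the convergence is uniform. ∎

## Appendix 2. Sign changes and curvature

We allow $\kappa=\infty$, with $w_{n,\infty}\equiv1$. For $b\ge1$ put

$$G_n(b,\kappa)=\int_0^\infty g_b\,w_{n,\kappa}\,dv,\qquad\Phi(b)=\int_0^\infty(F_b-F_1)\,w_{n,\kappa}\,dv=(b-1)G_n(b,\kappa).$$

Thus $G_n(b,\infty)=I(b)$ and $\Phi'(1)=G_n(1,\kappa)$. By (1), $P_a-P_0$ is a positive multiple of $\Phi(b)$.

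Let $z=b\eta$ and $p=t^b/(1+t^b)$. Direct differentiation gives

$$E:=b\,\partial_b\log F_b=b\log(2v)-z\tanh z=b\log(1-t)+2pz,\tag{A1}$$

$$V:=-b^2\partial_b^2\log F_b=z^2\operatorname{sech}^2z=4p(1-p)z^2<1.\tag{A2}$$

For $b\ge1$ we have $F_b\le1-t$ and $p\le t\le(1+v)^{-2}$. Hence $\partial_bF_b$, $\partial_b^2F_b$ and $g_b$ are all $O(t(1+\log^2t))$, uniformly in $b\ge1$. This justifies differentiation under the integrals. It also shows that $I$ is continuous and that $G_n$ is jointly continuous for finite $\kappa$.

**Lemma A.1.** *Let $1\le b<2$. There is $v_b>0$ such that $g_b<0$ on $(0,v_b)$ and $g_b>0$ on $(v_b,\infty)$. On the latter interval, $v^2g_b$ is increasing.*

*Proof.* For $b>1$, and by continuity for $b=1$,

$$g_b=\frac{t(1-t)M(t)}{(1+t)(1+t^b)},\qquad M(t)=\int_t^1u^{b-2}du-(1+t)\int_0^1(1-tu)^{b-2}du .$$

The function $M$ is strictly decreasing, positive near $0$ and negative near $1$. Since $v=(1-t)/(2\sqrt t)$ decreases with $t$, the first claim follows. Also

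$$v^2g_b=\frac{(1-t)^3}{4(1+t)(1+t^b)}\,M(t),$$

which is a product of positive decreasing functions of $t$ wherever $M>0$. ∎

We will use the following standard consequence. Let $w\ge0$ with $g_bw$ integrable. Let $h\ge0$ be bounded, non-increasing and not almost everywhere constant on $\{w>0\}$. Then

$$\int g_bw\le0\quad\Longrightarrow\quad\int g_bhw<0.\tag{A3}$$

Indeed, $g_b\,(h-h(v_b))\,w$ is nonpositive and is not almost everywhere zero.

**Lemma A.2.** *Let $1\le b<2$ and $n\ge2$. If $I(b)\le0$, then $G_n(b,\kappa)<0$ for all finite $\kappa$. If $I(b)>0$, there is $\kappa_n(b)\in(0,\infty)$ such that $G_n(b,\kappa)$ has the sign of $\kappa-\kappa_n(b)$.*

*Proof.* Clearly $G_n<0$ for $\kappa\le v_b$. Also $G_n\to I(b)$ as $\kappa\to\infty$. For $n\ge3$ this follows from dominated convergence. For $n=2$, use dominated convergence on $(0,\kappa/2)$ and note that the rest is at most $\frac\pi2\kappa\sup_{v\ge\kappa/2}|g_b|\to0$.

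If $n\ge3$ and $\kappa<\kappa'\le\infty$, then $w_{n,\kappa}/w_{n,\kappa'}$ is non-increasing and nonconstant on $(0,\kappa')$. By (A3), $G_n(b,\kappa')\le0$ implies $G_n(b,\kappa)<0$. Both claims follow.

If $n=2$ and $\kappa>v_b$, integration by parts gives

$$G_2(b,\kappa)=\int_0^{v_b}\frac{g_b}{\sqrt{1-v^2/\kappa^2}}\,dv+\int_{v_b}^\kappa\frac{(v^2g_b)'}{v}\sqrt{1-v^2/\kappa^2}\,dv .$$

By Lemma A.1 both terms increase with $\kappa$, the first strictly. Again both claims follow. ∎

The next lemma is the main estimate.

**Lemma A.3.** *Let $n\ge2$, $0<\kappa\le\infty$ and $b\ge1$. If $\Phi'(b)\ge0$, then $b<1+1/e$ and $\Phi''(b)<0$.*

*Proof.* Write $F=F_b$ and $w=w_{n,\kappa}$. Then

$$b\Phi'=\int FEw,\qquad b^2\Phi''+3b\Phi'=\int F(E^2+3E-V)\,w.\tag{A4}$$

We show that the second integral is negative.

*Pointwise bounds.* For $b\ge1+1/e$,

$$E/b<-t+t^b\log(1/t)\le t\Big(-1+\frac1{e(b-1)}\Big)\le0 .$$

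So the hypothesis forces $b<1+1/e<7/5$. Next, $b\log(1-t)\le-t^b=-p/(1-p)$, and therefore

$$E\le2pz-\frac p{1-p}\le p(1-p)z^2=\frac V4<\frac14.\tag{A5}$$

It follows that $E^2+3E-V\le0$ whenever $E\ge-3$. For $v\ge1/4$ we have $E\ge\frac75\log\frac9{25}>-3$. Hence the set $K=\{v:E<-3\}$ lies in $(0,1/4)$.

*The interval $(0,1/4]$.* Put $X=-b\log(2v)$ and $\beta=1+1/b\in[12/7,2]$. The range of $X$ on this interval contains $[1,\infty)$. Since $z\le7/20$, we have

$$X\le-E\le X+\tfrac18,\qquad F\,|dv|=\frac{e^{-\beta X}}{4b\cosh z}\,dX,\qquad1\le\cosh z\le2 .$$

Let $J=\{v:1\le X\le15/8\}$ and $m=\int_JF\,dv$. On $J$ we have $-2\le E\le-1$, so $E^2+3E\le-2$. Also

$$m\ge\frac{e^{-\beta}(1-e^{-7\beta/8})}{8b\beta}\ge\frac{3e^{-\beta}}{32b\beta}>\frac1{200},$$

where the last step uses $b\beta\le12/5$. On $K$ we have $X>23/8$ and $E^2+3E\le(X+\frac18)(X-\frac{23}8)$. Consequently

$$\int_KF(E^2+3E)\,dv\le\frac{e^{-23\beta/8}}{4b\beta}\Big(\frac3\beta+\frac2{\beta^2}\Big)\le\frac{e^{-\beta}}{32b\beta}\le\frac m3.\tag{A6}$$

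Here we used $e^{-15\beta/8}<e^{-3}<1/20$ and $3/\beta+2/\beta^2<5/2$.

*The weight varies by a factor of at most $4$ on $[0,1/4]$.* By (A1), $E<0$ on $(0,1/2]$, so the hypothesis forces $\kappa>1/2$. For $n=2$ this gives $1\le w\le2/\sqrt3$ on $[0,1/4]$.

For $n\ge3$, $w$ is non-increasing, $w(0)=1$, and $\log w$ is concave in $v^2$. Suppose that $w_0=w(1/4)<1/4$. Then for $v\ge1/2$,

$$w(v)\le w_0^{16v^2}\le w_0\,4^{-3-16(v-1/2)}.$$

Using $E\le-1$ on $J$, and $FE<1/4$ for $v>1/2$, we obtain

$$b\Phi'\le w_0\Big(-m+\frac1{4\cdot64\cdot16\log4}\Big)<0 .$$

This contradicts the hypothesis, so $w_0\ge1/4$.

*Conclusion.* Let $\underline w>0$ be the minimum of $w$ on $[0,1/4]$. By (A6), the second integral in (A4) is at most $\underline w(-2m+4m/3)<0$. Since $\Phi'(b)\ge0$, we get $\Phi''(b)<0$. ∎

Lemma A.3 implies that

$$\Phi'(b_0)\le0\quad\Longrightarrow\quad\Phi'(b)<0\ \text{ for all }b>b_0\ge1.\tag{A7}$$

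Indeed, suppose $\Phi'(b_1)\ge0$ for some $b_1>b_0$. Then $\Phi''(b_1)<0$, so $\Phi'$ has a positive interior maximum on $[b_0,b_1]$. There $\Phi''=0$, contrary to the lemma.

If $G_n(b',\kappa)\le0$, then $\Phi'\le0$ somewhere in $[1,b']$. Hence (A7) gives

$$G_n(b',\kappa)\le0\quad\Longrightarrow\quad G_n(b,\kappa)<0\ \text{ for all }b>b'\ge1.\tag{A8}$$

## Appendix 3. Proofs of Theorems 3.2 and 3.3

*The constant $b_*$.* Let $T(b)=\int_0^\infty(1-F_b)\,dv$. Then $T(1)=1$ and $(b-1)I(b)=1-T(b)$. Expand

$$1-F_b=\big[1-(1-t)^b\big]+(1-t)^b(t^b-t^{2b}+\cdots),$$

and use $|dv|=\frac14(1+t)t^{-3/2}dt$. Integrating the first bracket by parts, we find $T=T_0+T_1-T_2+T_3-\cdots$, where

$$T_0=\frac b2\,\mathrm B(\tfrac12,b+1),\qquad T_k=\frac{b(2k+1)}{2(2kb-1)}\,\mathrm B(kb+\tfrac12,b+1)\quad(k\ge1).$$

The partial sums bound $T$ alternately from above and below. Thus

$$T(\tfrac32)\le\frac{9\pi}{32}+\frac9{70}-\frac{9\pi}{1024}+\frac8{715}<0.996,\qquad T(\tfrac85)>0.922+0.105-0.022>1 .$$

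So $I(3/2)>0>I(8/5)$. By (A8) with $\kappa=\infty$, $I$ has a unique zero $b_*\in(3/2,8/5)$ and is positive on $[1,b_*)$.

*Proof of Theorem 3.2.* Lemma A.2 gives $G_n(b_*,\kappa)<0$ for all finite $\kappa$. By (A8) the same holds for every $b\ge b_*$, which is part 1.

For $1\le b<b_*$ set

$$\rho_n(a)=\frac{\kappa_n(b)}{\sqrt{1+\kappa_n(b)^2}}.$$

Part 2 is then Lemma A.2. By (A8), $\kappa_n(b)$ increases strictly with $b$. It is continuous because $G_n$ is continuous and changes sign strictly at $\kappa_n(b)$. It tends to infinity as $b\uparrow b_*$ because $G_n(b_*,\kappa)<0$ for each finite $\kappa$.

Finally, $\Phi'(1)$ has the sign of $r-\rho_nq$. If $\Phi'(1)\le0$, then (A7) gives part 3. If $\Phi'(1)>0$, then Lemma A.3 and (A7) show that $\Phi'$ has exactly one zero. This zero lies in $(1,1+1/e)$, and $\Phi'$ passes there from positive to negative. This is part 4. ∎

*Proof of Theorem 3.3.* The integral in (2) tends to $I(b)>0$ as $\tau\to\infty$. It is negative for small $\tau$, as one sees after multiplying by $e^{v_b^2/(2\tau^2)}$. By (A3) it changes sign exactly once, at a point $\tau(a)$.

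For fixed $\tau$, the weights $w_{n,\tau\sqrt n}$ converge boundedly to $e^{-v^2/(2\tau^2)}$. Hence $\kappa_n(b)/\sqrt n\to\tau(a)$. The stated limit follows from $1-\rho_n(a)^2=1/(1+\kappa_n(b)^2)$.

The ratio $w_{n+1,\kappa}/w_{n,\kappa}$ is decreasing on $(0,\kappa)$, so (A3) gives $\kappa_{n+1}(b)>\kappa_n(b)$. For $n\ge4$ and $\kappa^2=(n-3)\tau(a)^2$, the ratio of $w_{n,\kappa}$ to the Gaussian weight is $((1-y)_+e^y)^{(n-3)/2}$, where $y=v^2/\kappa^2$. This is non-increasing, so (A3) gives $\kappa_n(b)^2>(n-3)\tau(a)^2$.

For the last bound take $b=1$. By (A1),

$$\frac{dE}{d\log v}=\operatorname{sech}^2\eta\,(1-\eta\tanh\eta).$$

This slope decreases while it is positive, and is nonpositive afterwards. At $v=3/4$ we have $\eta=\log2$, the slope has a value $A>0$, and $E=\log\frac32-\frac35\log2<0$. Hence

$$E<A\log\frac{4v}3\le\frac A2\Big(\frac{16v^2}9-1\Big).$$

Now $g_1=Ev/\sqrt{1+v^2}$, and $(1+v^2)^{-1/2}-\frac45$ has the sign opposite to $\frac{16}9v^2-1$. Therefore

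$$g_1<\frac{2A}5\,v\Big(\frac{16v^2}9-1\Big).$$

A beta integral gives $\int v^3w_{n,\kappa}\big/\int vw_{n,\kappa}=2\kappa^2/(n+1)$. So $G_n(1,\kappa)<0$ when $\kappa^2\le9(n+1)/32$. In particular,

$$\kappa_n(1)^2>(n+1)/4,\tag{A9}$$

which is equivalent to $\rho_n^2>(n+1)/(n+5)$. ∎

## Appendix 4. Proof of Theorem 3.4

The function $a\mapsto P_a(r)$ is continuous and is constant on $[1,\infty)$. By Theorem 3.2 it therefore has a maximum. It is differentiable at $a=0$, since $\partial_bF_b$ is bounded for $b\ge1/2$.

If $r<\rho_nq$, the derivative at $0$ is positive. Some $a>0$ then beats $a=0$, and $a=0$ beats every $a<0$. This proves part 1.

Parts 2 and 3 follow from Theorem 3.2 once we show that, for $r\ge\rho_nq$ and $w=w_{n,\kappa}$,

$$\int(F_1-F_b)\,w\,dv>0\qquad(0\le b<1).\tag{A10}$$

The last assertion of the theorem then follows from the uniform convergence in Lemma 3.1.

Let $c=1-b\in(0,1]$. In the rest of this appendix, $E$ and $V$ are the quantities (A1) and (A2) at exponent $1$. Define

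$$H=c^{-2}\Big[F_1-F_b-\big(c+\tfrac32c^2\big)F_1E\Big].$$

Since $\int F_1Ew=\Phi'(1)\ge0$, it suffices to prove $\int Hw>0$.

For $0\le u\le1$ we have $-\partial_u^2\log F_u=\eta^2\operatorname{sech}^2(u\eta)\ge V$. Taylor's formula gives

$$F_b\le F_1\exp(-cE-c^2V/2).\tag{A11}$$

*Case 1: $E\ge0$.* The minimum of $\cosh\eta-\frac32\eta$ is $\frac12\sqrt{13}-\frac32\operatorname{arsinh}\frac32>0.01$. Hence $V\le4/9$, and (A5) gives $E\le V/4\le1/9$. Put $y=(c+2c^2)E$. Then $y\le cE+c^2V/2$ and $y^2\le9c^2E^2\le c^2E$. By (A11),

$$1-F_b/F_1\ge y-y^2/2\ge(c+\tfrac32c^2)E,$$

so $H\ge0$.

*Case 2: $E=-Y<0$.* By (A11) and the inequality $e^{cY}\le1+cY+c^2(e^Y-1-Y)$,

$$H\ge F_1\,\psi(Y),\qquad\psi(Y)=1+\tfrac52Y-e^Y .$$

The function $\psi$ is concave and is nonnegative on $[0,1]$. If $v\ge1/2$, then $Y\le-\log(1-t)\le\log\frac95<1$.

The two cases together show that $H\ge0$ for $v\ge1/2$.

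*The interval $v<1/2$.* Here Case 2 applies. Put $\omega=2v$ and $X=-\log\omega$. Then $Y=X+\delta$, where $0\le\delta=\eta\tanh\eta\le v^2$. Also $e^Y\le e^{1/4}/(2v)\le2/(3v)$. By concavity,

$$\psi(Y)\ge\psi(X)-\delta\big(e^Y-\tfrac52\big)\ge\psi(X)-\big(\tfrac23v-\tfrac52v^2\big)_+\ge\psi(X)-\tfrac2{45}.$$

Call the right-hand side $\chi(\omega)=\frac{43}{45}-\frac52\log\omega-\frac1\omega$, and put $\tilde w=w/\sqrt{1+v^2}$. Then

$$\int Hw\,dv\ge\frac14\int_0^1\omega\,\chi\,\tilde w\,d\omega.\tag{A12}$$

By (A9), $\kappa^2-v^2>n/4$ on this interval. For $n\ge3$ this gives

$$0\ge\log w\ge-\frac{(n-3)v^2}{2(\kappa^2-v^2)}\ge-2v^2 .$$

For $n=2$ it gives $\kappa^2\ge3/4$, so $1\le w\le(1-4v^2/3)^{-1/2}\le1+v^2$. In both cases $|\tilde w-1|\le\frac52v^2=\frac58\omega^2$.

Direct integration yields

$$\int_0^1\omega\chi\,d\omega=\frac{37}{360},\qquad\int_0^1\omega^3\chi\,d\omega=\frac{89}{1440}.$$

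Since $\chi\le\frac32X$, we also have $\int_0^1\omega^3\chi_+\,d\omega\le\frac3{32}$, and hence $\int_0^1\omega^3|\chi|\,d\omega\le\frac{181}{1440}$. The integral on the right of (A12) is therefore at least

$$\frac{37}{360}-\frac58\cdot\frac{181}{1440}>0 .$$

This proves (A10). ∎

## Appendix 5. Proofs of Theorem 3.6 and Corollary 3.7

*Proof of Theorem 3.6.* Let $x_*$ minimize an admissible $f$. By the Lipschitz condition, $\|x-x_*\|\ge s$, and every point of $S$ at distance less than $s$ from $x_*$ is improving. For the function in the theorem, the improving set is exactly this set with $x_*=\bar x$. It therefore suffices to show that $\bar x$ minimizes the probability of sampling from $B(x_*,s)\cap S$, subject to $x_*\in S$ and $\|x-x_*\|\ge s$. Formula (3) is that probability in polar coordinates about $x$.

Take $x=re_1$ and $\bar x=-qe_1$. Let $d=\|y-x\|$, and let $\sigma_n$ be the area of the unit sphere. For $a\le0$, the candidate has density

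$$k(y)=\frac{2b\,d^{\,b-n}}{\sigma_n(l_+^b+l_-^b)},\tag{A13}$$

where $l_\pm$ refer to the line through $x$ and $y$. We claim that for $1\le b\le n/2$ it has two properties:

- (i) On each sphere $\|y\|=\varrho\le q$, $k$ is a non-decreasing function of $y_1$.
- (ii) On each line parallel to $e_1$, $k$ is non-decreasing in $y_1$ in $S\cap\{y_1<r\}$.

Put $\alpha=x\cdot(x-y)$ and $\Delta=\sqrt{\alpha^2+(q^2-r^2)d^2}$. The numbers $dl_\pm$ are $\Delta\pm\alpha$ in some order, so $1/k$ is proportional to

$$d^{\,n-2b}\big[(\Delta+\alpha)^b+(\Delta-\alpha)^b\big].$$

For (i), let $u=-x\cdot y$. Then

$$\alpha=r^2+u,\qquad d^2=r^2+\varrho^2+2u,\qquad\Delta^2=(u+q^2)^2-(q^2-r^2)(q^2-\varrho^2).$$

Thus $d\Delta/du\ge1$, and $d$ and $\Delta\pm\alpha$ are all non-decreasing in $u$. For (ii), the quantities $\alpha\ge0$, $d$ and $\Delta$ are non-decreasing as $y_1$ decreases. Since $b\ge1$, the bracket is non-decreasing in both $\Delta$ and $\alpha\in[0,\Delta]$. This proves the claim.

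For $a=1$, take instead

$$k(y)=\frac2{\sigma_nC_1}\min\{d^{-n},\epsilon^{1-n}\}.$$

This is a lower bound for the density of the candidate, and it satisfies (i) and (ii). It equals the density where $d\ge\sqrt\epsilon$, and in particular on $B(\bar x,s)\cap S$. So in either case it suffices to minimize $\int_{B(x_*,s)\cap S}k$.

*Rotation.* Let $\zeta=\|x_*\|$. The ball $B(x_*,s)$ meets each sphere about the origin in a cap whose area does not depend on the direction of $x_*$. By (i), among sets of that area, the cap centred on the negative $e_1$-axis carries the least integral. (This is the bathtub principle; see [5].) We may therefore replace $x_*$ by $-\zeta e_1$. The constraint $r+\zeta\ge s$ still holds.

*Translation.* On a line parallel to $e_1$, use the coordinate $\xi=-y_1$. The two balls meet the line in intervals $[\zeta-\gamma,\zeta+\gamma]$ and $[-Q,Q]$. On their intersection $\xi\ge\zeta-s\ge-r$, so $k$ is non-increasing in $\xi$ by (ii).

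Now increase $\zeta$. While $\zeta+\gamma<Q$, the first interval lies inside the second and slides towards smaller values of $k$. Once $\zeta+\gamma\ge Q$, the intersection can only shrink. Hence the integral is smallest at $\zeta=q$, that is, at $x_*=\bar x$. ∎

*Proof of Corollary 3.7.* Let $1\le b\le n$. We have $d\le R$, and $l_+^b+l_-^b=2(q^2-r^2)^{b/2}\cosh b\eta$ is largest on the diameter through $x$. So (A13) gives $k\ge k(\bar x)$ on $S$.

The translation argument with $k\equiv1$ shows that $B(x_*,s)\cap S$ has volume at least that of $\Lambda=B(\bar x,s)\cap S$. Hence

$$k(\bar x)\operatorname{vol}\Lambda\le W_a(s)\le\int_\Lambda k .$$

The density $k$ is continuous at $\bar x$, and $\operatorname{vol}\Lambda\sim\sigma_ns^n/(2n)$. This gives the formula for $1-n\le a\le0$, whose coefficient increases with $b$. The formula for $a=1$ follows in the same way from Theorem 3.6.

For $b>n$, take $f(y)=L\|y-x_*\|$ with $x_*\in S$ and $\|x-x_*\|=s$. Every improving step is shorter than $2s$, and $l_\pm\ge q-r$. So $W_a(s)\le(2s/(q-r))^b=o(s^n)$. ∎
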